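# Lot-sizing for industrial symbiosis: a short proof of NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an industrial symbiosis, the residue of one production unit serves as raw material for another. Suzanne, Absi, Borodin and van den Heuvel modeled the joint planning of two such units as a lot-sizing problem with time-dependent data. Their complexity result states that this problem is NP-hard, whether the by-product is unstorable or storable with a limited capacity. We prove it directly from Subset Sum, by comparing two inequalities. One construction serves for every storage capacity and satisfies all the assumptions of the model. Its only time-dependent costs are the setup costs of the supplier.

*Keywords:* Lot-sizing, By-product, Industrial symbiosis, Computational complexity, Subset Sum

## 1. Introduction

Exchanging by-products can spare their supplier a disposal cost and their receiver a purchase. It also ties their production plans together. Suzanne et al. (2020a, 2021) formalized the resulting planning task as the lot-sizing problem for an industrial symbiosis (ULS-IS). Their main theoretical result is that ULS-IS is NP-hard, with or without storage of the by-product (Proposition 1 and Remark 1 of Suzanne et al., 2020a).

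Their argument has two layers. It simulates an arbitrary instance of the capacitated lot-sizing (CLS) problem, and then invokes the NP-hardness of CLS, which requires a reduction of its own. This note simplifies the proof by:

- **Removing the intermediate problem.** The only result we use is the NP-completeness of Subset Sum. We need no large penalty, no integrality argument and no property of optimal plans.
- **Treating all storage capacities at once.** The same few lines cover null, positive and unlimited capacities.
- **Staying within the model.** The constructed instances satisfy its six standing assumptions, one of which fails in the original reduction.

Section 2 discusses earlier reductions and the ideas we borrow from them. Section 3 recalls the model and gives the proof. Section 4 concludes.

## 2. Literature review

### 2.1. Lot-sizing with by-products or returns

The closest work is Suzanne et al. (2020a). The idea that the demand of one unit can act as a production capacity for the other is theirs. In their construction, the supplier's demand limits the receiver. We reverse these roles, and let the capacity be exceeded at a small constant price. Our comments on their proof, including Remark 2, concern the September 2020 working paper. We have not examined the proof in the journal version (Suzanne et al., 2021).

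Suzanne et al. (2020b) proved NP-hardness for a single unit with fixed transportation costs and time-dependent by-product inventory capacities. For lot-sizing with remanufacturing, van den Heuvel (2004) gave a reduction from Partition, which is also presented by Sim (2024). Like ours, it uses the given integers as demands and a constant holding cost to discourage early production. As presented by Sim, it first shows that optimal plans hold no finished stock, and then counts setups.

### 2.2. Capacitated and two-level lot-sizing problems

Encoding the integers of a knapsack instance as production capacities goes back to Florian et al. (1980); see also Bitran and Yanasse (1982). Phouratsamay et al. (2018) reduced Subset Sum to a two-level problem with inventory bounds. For $n$ integers, they use $2n+1$ periods, fractional unit costs and a single demand in the last period. We also use a single final demand.

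Giving each item a cost equal to its size is the standard way of viewing Subset Sum as a knapsack problem. Inequality (10) below is the covering form of a knapsack constraint with one continuous variable, a structure studied by Marchand and Wolsey (1999). Our observation is that the flow equations of ULS-IS yield this constraint directly.

## 3. Problem statement

Two production units, PU1 and PU2, must meet demands $d^1_t$ and $d^2_t$ in periods $t=1,\dots,T$. Each unit made by PU1 generates one unit of by-product, which is sent to PU2, stored or disposed of. At most $B$ units can be in storage. Each unit made by PU2 consumes one unit of by-product or of purchased raw material. Table 1 lists the variables and their costs. All data are nonnegative.

**Table 1:** Variables and costs in period $t$, for $i\in\{1,2\}$

| Variable | Meaning | Cost coefficient |
|---|---|---|
| $X^i_t$ | Production of PU$i$ | $p^i_t$ |
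| $Y^i_t$ | Setup indicator of PU$i$ | $f^i_t$ |
| $I^i_t$ | Ending stock of the main product of PU$i$ | $h^i_t$ |
| $J_t$ | Ending stock of by-product | $\hat h_t$ |
| $L_t$ | By-product disposed of | $g_t$ |
| $W_t$ | By-product sent to PU2 | $b^1_t+b^2_t$ |
| $Z_t$ | Raw material purchased by PU2 | $q_t$ |

Suzanne et al. (2020a) impose the following assumptions:

- **(A.1)** $J_T=0$.
- **(A.2)** $b^1_t\le g_t$ for all $t$.
- **(A.3)** $b^2_t\le q_t$ for all $t$.
- **(A.4)** $q_t\le p^1_t+b^1_t+b^2_t$ for all $t$.
- **(A.5)** $g_t\le p^2_t+b^1_t+b^2_t$ for all $t$.
- **(A.6)** $\sum_t \hat h_t\le\sum_t (g_t-b^1_t)$.

### 3.1. Straightforward formulation

Let $M^i_t=\sum_{u=t}^T d^i_u$. The ULS-IS problem is to minimize

$$\sum_{t=1}^T\Big(\sum_{i=1}^2\big(p^i_tX^i_t+f^i_tY^i_t+h^i_tI^i_t\big)+\hat h_tJ_t+g_tL_t+(b^1_t+b^2_t)W_t+q_tZ_t\Big) \tag{1}$$

subject to the following constraints, for $t\in\{1,\dots,T\}$ and $i\in\{1,2\}$:

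$$I^i_{t-1}+X^i_t=d^i_t+I^i_t, \tag{2}$$

$$X^i_t\le M^i_tY^i_t, \tag{3}$$

$$J_{t-1}+X^1_t=W_t+J_t+L_t, \tag{4}$$

$$W_t+Z_t=X^2_t, \tag{5}$$

$$J_t\le B,\qquad I^i_0=J_0=J_T=0, \tag{6}$$

$$X^i_t,\,I^i_t,\,J_t,\,L_t,\,W_t,\,Z_t\ge0,\qquad Y^i_t\in\{0,1\}. \tag{7}$$

The by-product is *unstorable* when $B=0$. The decision version asks whether some feasible plan costs at most a given value $V$.

### 3.2. Complexity analysis

In the construction below, PU1 has to make $K$ units. A setup in period $t$ costs it $a_t$, and PU2 needs just $a_t$ units of by-product in that period. Any excess costs 2 per unit. The setups and the excess can therefore be paid for with a budget of $K$ only if the chosen $a_t$ add up to exactly $K$.

**Proposition 1.** *For every fixed capacity $B$ with $0\le B\le+\infty$, the ULS-IS problem is NP-hard. This holds even for instances that satisfy (A.1)–(A.6), have no setup costs in PU2, and have stationary unit costs in $\{0,2\}$.*

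*Proof.* The Subset Sum problem asks, for positive integers $a_1,\dots,a_n$ and $K$, whether some $S\subseteq\{1,\dots,n\}$ satisfies $a(S):=\sum_{t\in S}a_t=K$. It is NP-complete (Karp, 1972; Garey and Johnson, 1979, problem SP13). Put $A=\sum_t a_t$ and build the following instance in polynomial time:

- **(S.1)** Horizon and threshold: $T=n$ and $V=K+2A$.
- **(S.2)** Demands: $d^1=(0,\dots,0,K)$ and $d^2_t=a_t$.
- **(S.3)** Costs: $f^1_t=a_t$ and $p^2_t=h^2_t=\hat h_t=g_t=2$. All other costs are zero.

Assumption (A.1) is part of (6). Assumptions (A.2)–(A.6) read $0\le2$, $0\le0$, $0\le0$, $2\le2$ and $2T\le2T$. We claim that a subset with sum $K$ exists if and only if some feasible plan costs at most $V$.

($\Longrightarrow$). Let $a(S)=K$. PU2 produces $a_t$ in every period $t$. If $t\in S$, then PU1 sets up, produces $a_t$ and sends all the by-product to PU2. If $t\notin S$, then PU2 purchases $a_t$. PU1 keeps its main product until period $T$, where it meets the demand $K$. No by-product is stored, so (6) holds for any $B$. Constraints (3) hold because $a_t\le M^2_t$ for all $t$ and $a_t\le K=M^1_t$ for $t\in S$. The plan is feasible and costs $a(S)+2A=V$.

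($\Longleftarrow$). Take a feasible plan of cost at most $V$, and put

$$S=\{t: Y^1_t=1\},\qquad E=\sum_{t=1}^T\big(I^2_t+J_t+L_t\big)\ge0.$$

Its cost is $a(S)+2E+2\sum_tX^2_t$. Since PU2 meets its demand, $\sum_tX^2_t\ge A$. Hence

$$a(S)+2E\le K. \tag{8}$$

Applying (4), (5) and (2) in turn gives

$$X^1_t\;\le\; W_t+J_t+L_t\;\le\; X^2_t+J_t+L_t\;\le\; a_t+I^2_t+J_t+L_t. \tag{9}$$

PU1 produces at least $K$ units in total, and by (3) it produces only in the periods of $S$. Summing (9) over $t\in S$ therefore gives

$$K\le a(S)+E. \tag{10}$$

Inequalities (8) and (10) force $E=0$, and then $a(S)=K$. $\square$

Taking $B=0$ gives the unstorable case, and taking $0<B<+\infty$ gives the case of limited storage. The problem is thus also NP-hard when $B$ is part of the input. The two remarks below are not needed for these conclusions.

**Remark 1.** *Hardness does not depend on having equalities in (A.2)–(A.6).* Modify the instance by setting $q_t=1$, $p^1_t=2$, $g_t=3$, $p^2_t=4$ and $V=2K+5A$. All five inequalities become strict, and the plan built in ($\Longrightarrow$) again costs $V$. In any feasible plan, (4)–(6) give $\sum_t(X^1_t+Z_t)\ge\sum_tX^2_t\ge A$. Since also $\sum_tX^1_t\ge K$, the cost is at least $a(S)+2E+K+5A$. A cost of at most $V$ thus yields (8), and the rest of the proof is unchanged.

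**Remark 2.** *The proof also avoids a gap in the reduction of Suzanne et al. (2020a).* That reduction gives the CLS demands and costs to PU2, and uses the CLS capacities as the demands of PU1. It sets $h^1_t=1$ and $q_t=V$, and all remaining costs to zero. This violates (A.4) whenever $V>0$. Moreover, its converse direction needs PU2 to respect the CLS capacities, which can fail when PU1 produces early.

For example, take capacities $(1,1)$, demands $(0,2)$, setup costs $(2,2)$, no other costs, and $V=3$. The CLS optimum is $4>V$. In the transformed instance, however, the plan $X^1=W=X^2=(2,0)$ costs $3=V$: it pays for one setup in PU2 and one unit of stock in PU1.

Raising the holding cost is the natural repair, but one must then show that exceeding a capacity never pays. In the proof above, the single quantity $E$ accounts for every way of exceeding $a_t$.

## 4. Conclusion and perspectives

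The NP-hardness of ULS-IS, for every storage capacity and under (A.1)–(A.6), follows from the budget inequality (8) and the flow inequality (10). As in the original statement, this is NP-hardness in the ordinary sense. The reduction uses time-dependent setup costs in PU1. It does not address instances in which all costs are stationary, and it would be interesting to have an equally short analysis of that case.

## References

Bitran, G. R., Yanasse, H. H., 1982. Computational complexity of the capacitated lot size problem. Management Science 28 (10), 1174–1186.

Florian, M., Lenstra, J. K., Rinnooy Kan, A. H. G., 1980. Deterministic production planning: Algorithms and complexity. Management Science 26 (7), 669–679.

Garey, M. R., Johnson, D. S., 1979. Computers and Intractability: A Guide to the Theory of NP-Completeness. W. H. Freeman.

Karp, R. M., 1972. Reducibility among combinatorial problems. In: Complexity of Computer Computations. Plenum Press, pp. 85–103.

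Marchand, H., Wolsey, L. A., 1999. The 0-1 knapsack problem with a single continuous variable. Mathematical Programming 85, 15–33.

Phouratsamay, S.-L., Kedad-Sidhoum, S., Pascual, F., 2018. Two-level lot-sizing with inventory bounds. Discrete Optimization 30, 1–19. arXiv:1604.02278.

Sim, C.-K., 2024. Reduction from the partition problem: Dynamic lot sizing problem with polynomial complexity. arXiv:2412.05017, version of May 2025.

Suzanne, E., Absi, N., Borodin, V., van den Heuvel, W., 2020a. Lot-sizing for industrial symbiosis. Working Paper EMSE CMP–SFL 2020/1, Mines Saint-Étienne.

Suzanne, E., Absi, N., Borodin, V., van den Heuvel, W., 2020b. A single-item lot-sizing problem with a by-product and inventory capacities. European Journal of Operational Research 287 (3), 844–855.

Suzanne, E., Absi, N., Borodin, V., van den Heuvel, W., 2021. Lot-sizing for industrial symbiosis. Computers & Industrial Engineering 160, 107464.

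van den Heuvel, W., 2004. On the complexity of the economic lot-sizing problem with remanufacturing options. Econometric Institute Report EI 2004-46, Erasmus University Rotterdam.
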